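\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ad}{\operatorname{ad}}

\title{Optimal Transport Maps for Control-Affine Systems with Input Constraints and Nondegenerate Singular Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal transport for smooth control-affine systems on $\Rd$ with sublinear growth, a convex control set, a running cost that is strongly convex in the control, and an absolutely continuous initial measure. The point-to-point cost may be discontinuous and may take the value $+\infty$. We give three conditions under each of which a transport problem of finite value has a unique optimal plan, the plan is induced by a map, and the closed-loop continuity equation is well posed among solutions with bounded density relative to the optimal one. The first two allow singular minimizers whose second variation is nondegenerate. They require either that the transport be strictly feasible, or that the inputs be unconstrained and a bracket condition hold. The third covers feedback linearizable systems with ball-like input constraints, up to the boundary of feasibility.

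We then prove that the nondegeneracy and bracket conditions hold for generic systems with drift, for any number of inputs and any semialgebraic control set. For generic systems with unconstrained inputs and a time-independent running cost, the interpolating measures are also absolutely continuous before the final time. If in addition the marginals have compact supports between which the cost is bounded, the optimal feedback has a version whose continuity equation has only one probability solution with integrable control.
\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_T$ be probability measures on $\Rd$ and let $\Pi$ be the set of their couplings. For a cost $c:\Rd\times\Rd\to\R\cup\{\infty\}$, the {\it Kantorovich problem} is
\begin{equation}\label{eq:kant}
C_{\rm kan}(\mu_0,\mu_T)=\inf_{\gamma\in\Pi}\int c(x,y)\,d\gamma(x,y).
\end{equation}
The {\it Monge problem} admits only couplings induced by maps. Brenier's theorem \cite{Br} says that, for the quadratic cost and an absolutely continuous $\mu_0$, problem \eqref{eq:kant} has exactly one solution, and that this solution is induced by a map.

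Our costs come from a control system
\begin{equation}\label{eq:sys}
\dot\omega=f(\omega,u):=f_0(\omega)+\sum_{i=1}^n u_if_i(\omega),\qquad u(t)\in U\subseteq\R^n,
\end{equation}
through the problem
\begin{equation}\label{eq:cost}
c(x,y)=\inf\Big\{\int_0^TL(t,\omega,u)\,dt\;;\ \eqref{eq:sys}\text{ holds},\ \omega(0)=x,\ \omega(T)=y\Big\}.
\end{equation}
The {\it Benamou-Brenier problem} \cite{BB} for this system asks for a feedback $v(t,x)\in U$ and a curve of measures from $\mu_0$ to $\mu_T$ that attain
\begin{equation}\label{eq:bb}
C_{BB}(\mu_0,\mu_T)=\inf_{\mu,v}\int_0^T\!\!\int_{\Rd}L(t,x,v(t,x))\,d\mu_t(x)\,dt
\end{equation}
subject to the continuity equation
\begin{equation}\label{eq:ce}
\partial_t\mu+\nabla\cdot\big(f(\cdot,v)\mu\big)=0 .
\end{equation}

Elamvazhuthi \cite{El} proved that \eqref{eq:kant} and \eqref{eq:bb} are equivalent in a setting that allows input constraints, unreachable pairs of points and singular minimizers. The finer conclusions of that paper are convexification in density and momentum variables and uniqueness for the closed-loop equation. They are derived from known solutions of the Monge problem, and so they are limited to unconstrained linear systems and to unconstrained driftless systems without nontrivial singular minimizers.

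These limitations are shared by most of the literature. Agrachev and Lee \cite{AL} solve the Monge problem when $c$ is finite and locally Lipschitz, which they verify for $U=\R^n$ by excluding sharp singular controls. Related hypotheses appear in \cite{FR,CGP}, and unconstrained linear quadratic problems are treated in \cite{HPR,RS}. In sub-Riemannian geometry, Badreddine \cite{Ba} allows singular minimizers for analytic structures of rank two in dimension four. Infinite costs have been studied mainly for translation invariant problems \cite{CDJ,JS,BPP} and in Lorentzian geometry \cite{KS}. We know of no existence theorem for optimal maps that covers nonlinear underactuated systems with bounded inputs when $c$ is not Lipschitz. Nor do we know of one for generic systems with drift and a single input. Generic systems with two or more inputs have no nontrivial singular trajectory satisfying the Goh condition \cite{CJT}, but for one input that condition is empty.

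The aim of this paper is to obtain Brenier's theorem and closed-loop uniqueness in these situations. We assume throughout that the vector fields are smooth with sublinear growth, $U$ is convex, $L$ is strongly convex in $u$, $\mu_0$ is absolutely continuous and $C_{\rm kan}<\infty$.

We first show that the optimal plan and the optimal feedback are unique, that the plan is induced by a map, and that \eqref{eq:ce} is well posed among solutions bounded by a multiple of the optimal one. This holds in each of the following cases. See Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] Minimizers are nondegenerate, and some coupling is concentrated on the interior of $\{c<\infty\}$. Here $U$ is any closed convex set with nonempty interior.
\item[(b)] Minimizers are nondegenerate, $U=\R^n$, and a bracket condition holds.
\item[(c)] The system has a triangular bracket structure, as feedback linearizable systems do, and $U$ is compact and strongly convex.
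\end{enumerate}
Nondegeneracy allows singular minimizers. It asks only that their Goh and Legendre forms do not both vanish on the set of times where the control is unsaturated. Example \ref{ex:sharp} shows that, under input constraints, nondegeneracy alone is not enough.

Next, we take $U=\R^n$ and impose a further condition on the singular arcs of normal extremals. We prove that the interpolation is absolutely continuous before time $T$, so that the problem can be convexified. For compact supports between which $c$ is bounded, we also obtain closed-loop uniqueness among all probability solutions with integrable control. See Theorems \ref{thm:ac} and \ref{thm:uniq}. We do not prove these two statements under input constraints.

Finally, we show that nondegeneracy and the bracket condition are generic when $U$ is semialgebraic. The further condition is generic when $U=\R^n$ and $L$ does not depend on time. See Theorem \ref{thm:gen}. In particular, for a generic system with drift and unconstrained inputs, Brenier's theorem holds whenever $\mu_0$ is absolutely continuous and the transport cost is finite. Sub-Riemannian costs of step three or more are not covered, since their constant trajectories are degenerate.

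The proof does not establish any continuity of $c$. The second variation along a nondegenerate trajectory may have a sign, so that nearby initial points on one side cannot reach the target at all. It still gives an {\it open cone} of displacements of the initial point along which the cost grows at most linearly. Up to a linear function, Kantorovich potentials are then monotone on countably many pieces, and monotone functions are differentiable almost everywhere.

Several ingredients have precedents. The use of second variations follows \cite{AS,AL}. Rifford \cite{Ri} combined them with one-dimensional differentiability theory to prove the minimizing Sard property for generic sub-Riemannian structures. Exchanging mass near density points is an idea of \cite{CDJ}. Potentials on connected classes appear in \cite{BGMS}, and strict feasibility is used to obtain potentials in \cite{BPP,KS}. Our genericity theorem is in the line of \cite{BK,CJT}. We give a separate proof, since we need constrained and unbounded controls.

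\section{Notation and Assumptions}

Let $d\geq2$ and $I=[0,T]$. We write $F=[f_1\ \cdots\ f_n]$, $[f,g]=Dg\,f-Df\,g$ and $\ad_fg=[f,g]$. Null sets are Lebesgue null sets. Almost every point $x$ of an arbitrary set $E\subseteq\Rd$ has outer density one, and we call such points {\it density points}. If $x$ is a density point and $a\in\Rd$, there are points $x+sa_s\in E$ with $a_s\to a$ as $s\downarrow0$.

The following assumption is in force everywhere.

\begin{assumption}\label{a:stand}
\textbf{(Standing assumption)}
\begin{enumerate}
\item The vector fields $f_0,\dots,f_n$ are $C^\infty$ and satisfy $|f_i(x)|\leq M(1+|x|)$.
\item The set $U$ is closed and convex, with nonempty interior.
\item The function $L$ is $C^\infty$ on $\R\times\Rd\times\R^n$. There are $\alpha>0$ and $\beta$ such that $L\geq\alpha|u|^2-\beta$ and $\partial_u^2L\geq\alpha\,{\rm Id}$. Locally uniformly in $(t,x)$, the function $L$ and its derivatives of order at most two are $O(1+|u|^2)$.
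\end{enumerate}
\end{assumption}

Let $\mathcal U$ be the set of $u\in L^2(I;\R^n)$ with values in $U$. Let $\Omega\cong\Rd\times\mathcal U$ be the set of {\it pairs} $\sigma=(\omega,u)$ that solve \eqref{eq:sys}. We write $x_\sigma=\omega(0)$, $y_\sigma=\omega(T)$, and $J(\sigma)$ for the integral in \eqref{eq:cost}. A pair is {\it optimal} if $J(\sigma)=c(x_\sigma,y_\sigma)$. We set $R=\{c<\infty\}$ and denote its interior by $R^\circ$. For a map $S:\Rd\to\Omega$, the state and control of $S(x)$ at time $t$ are $S^\omega_t(x)$ and $S^u_t(x)$.

A solution of \eqref{eq:ce} for a Borel feedback $v$ means a narrowly continuous distributional solution with $\int_I\int|v|\,d|\mu_t|\,dt<\infty$.

\begin{definition}
A nonzero vector $(p_0,\lambda)\in\Rd\times[0,\infty)$ is a \textbf{multiplier} of $(\omega,u)$ if the solution of
\begin{equation}\label{eq:adj}
\dot p=-D_xf(\omega,u)^Tp+\lambda\nabla_xL(t,\omega,u),\qquad p(0)=p_0,
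\end{equation}
is such that, for almost every $t$, $u(t)$ maximizes $p\cdot f(\omega,\cdot)-\lambda L(t,\omega,\cdot)$ over $U$. A pair that has a multiplier with $\lambda=1$ is a \textbf{normal extremal}, with \textbf{costate} $p$.
\end{definition}

For $\lambda=1$ the maximizer $u^*(t,x,p)$ is unique and locally Lipschitz, by strong convexity. Hence a normal extremal is determined by its state and costate at any one time.

\begin{definition}
A \textbf{singular covector} of $(\omega,u)$ is a nonzero solution $p$ of \eqref{eq:adj} with $\lambda=0$ and $F(\omega)^Tp\equiv0$. A pair is \textbf{singular} if it has one. It is \textbf{degenerate} if it has a singular covector such that
\begin{equation}\label{eq:deg}
p\cdot[f_i,f_j](\omega)=0,\qquad p\cdot\big[f_i,[f(\cdot,u(t)),f_j]\big](\omega)=0,\qquad 1\leq i,j\leq n,
\end{equation}
for almost every $t$ at which $u(t)$ lies in the interior of $U$.
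\end{definition}

We use the same terms for pairs defined on subintervals of $I$ of positive length. The remaining assumptions are imposed only where they are cited.

\begin{assumption}\label{a:nd}
\textbf{(Nondegenerate minimizers)} There is a null set $Z_0$ such that no optimal pair starting outside $Z_0$ is degenerate.
\end{assumption}

\begin{assumption}\label{a:br}
\textbf{(Bracket condition)} Let $g=[f_0,f_1]$ if $n=1$, and $g=f_2$ if $n\geq2$. At almost every point, $f_1\neq0$ and the vectors $f_1$ and $\ad^k_{f_1}g$, $k\geq0$, span $\Rd$.
\end{assumption}

\begin{assumption}\label{a:tri}
\textbf{(Triangular system, strongly convex constraint)}
\begin{enumerate}
\item Let $g_{j,l}=\ad^j_{f_0}f_l$ for $1\leq l\leq n$. There is an $r$ such that the fields $g_{j,l}$ with $j<r$ span $\Rd$ everywhere. For $j\leq r-2$ and $i\geq1$, the field $[f_i,g_{j,l}]$ is locally a combination, with smooth coefficients, of the fields $g_{j',l'}$ with $j'\leq j$.
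\item The set $U$ is compact. For $h\neq0$, the maximizer $u^0(h)$ of $u\mapsto h\cdot u$ over $U$ is unique and locally Lipschitz in $h$.
\end{enumerate}
\end{assumption}

The first condition is of the type used in Krener's bang-bang theorem \cite{Kr}. By the criterion of \cite{JR}, it holds for systems that are static feedback linearizable near every point. These include controllable linear systems and fully actuated mechanical systems. The second condition holds for balls, for ellipsoids, and for compact intervals when $n=1$.

\begin{assumption}\label{a:reg}
\textbf{(Regular normal extremals)} We have $U=\R^n$. A normal extremal that is singular on a subinterval of its domain is singular on its whole domain. The initial points of singular normal extremals on $I$ form a null set.
\end{assumption}

We use the following known facts.
\begin{enumerate}
\item[(F1)] A sequence of pairs with bounded initial points and bounded costs has a subsequence whose controls converge weakly and whose trajectories converge uniformly. The functional $J$ is lower semicontinuous for this convergence. Hence $c$ is lower semicontinuous, it is attained on $R$, and \eqref{eq:kant} has a minimizer \cite[Proposition 3.1]{El}.
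\item[(F2)] A nonnegative solution of \eqref{eq:ce} is the family of time marginals of a measure concentrated on absolutely continuous solutions of $\dot\omega=f(\omega,v(t,\omega))$ \cite[Theorem 3.4]{AC}.
\item[(F3)] An optimal coupling of finite cost is concentrated on a $c$-cyclically monotone Borel set \cite[Theorem 6.1.4]{AGS}.
\item[(F4)] A real function on $\Rd$ that is monotone in each variable is differentiable almost everywhere \cite{CC}. After a linear change of variables, this applies to functions that are nonincreasing along a nonempty open convex cone.
\end{enumerate}

Call $\eta\in\mathcal P(\Omega)$ a {\it dynamic plan} if $x_\sigma$ and $y_\sigma$ have laws $\mu_0$ and $\mu_T$ under $\eta$. The argument of \cite{El} gives
\begin{equation}\label{eq:equiv}
C_{\rm kan}=\inf_\eta\int J\,d\eta=C_{BB}.
\end{equation}
Indeed, a measurable selection of optimal pairs lifts a coupling to a dynamic plan of the same cost. Conversely, the endpoint law of a dynamic plan $\eta$ costs at most $\int J\,d\eta$. By Jensen's inequality, so does the solution of \eqref{eq:ce} formed by the time marginals of $\eta$ and the feedback $v(t,x)=\mathbb E_\eta[u(t)\mid\omega(t)=x]$. Finally, (F2) lifts a solution of \eqref{eq:ce} to a dynamic plan of the same cost. When the common value is finite, all three infima are attained.

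\section{Analysis}

We begin with an estimate for the cost near one trajectory. The transport results are derived from it, and genericity is proved last.

\subsection{One-Sided Estimates for the Cost}

Fix $\sigma=(\omega,u)\in\Omega$ with endpoints $x,y$. For $w\in L^\infty(I;\R^n)$, consider the trajectory with control $u+w$ that {\it ends} at $y$. Let $X(w)$ be its initial point and $\mathcal J(w)$ its cost, and set $\E=(X,\mathcal J)$. This map is $C^2$ on finite-dimensional subspaces. Its derivatives are taken at $w=0$. Define
\[
\mathcal T=\{w\in L^\infty\,;\ u+\varepsilon w\in\mathcal U\text{ for small }\varepsilon>0\},\qquad W=\mathcal T\cap(-\mathcal T).
\]
Then $\mathcal T$ is a convex cone and $W$ is a linear space. Let $p$ solve \eqref{eq:adj} and let $z$ solve $\dot z=D_xf\,z+Fw$ with $z(T)=0$. Integrating the derivative of $p\cdot z$ gives
\begin{equation}\label{eq:first}
(p_0,\lambda)\cdot D\E\,w=\int_0^T\big(\lambda\nabla_uL-F^Tp\big)\cdot w\,dt .
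\end{equation}
Take $w=1_E(u'-u)$, where $u'\in U$ and $u$ is bounded on $E$. By convexity of $L$, we find that a nonzero $(p_0,\lambda)$ with $\lambda\geq0$ is a multiplier exactly when it is nonnegative on $D\E(\mathcal T)$. Since $U$ has interior points, we also find that a nonzero $p_0$ annihilating $DX(\mathcal T)$ is the initial value of a singular covector.

\begin{lemma}\label{lem:rank}
Let $\sigma$ be nondegenerate and let $p$ be a singular covector with $p(0)=p_0$. Then the quadratic form $B=p_0\cdot D^2X$ does not vanish on any subspace of finite codimension in $W$.
\end{lemma}

\begin{proof}
A symmetric form that vanishes on a subspace of codimension $m$ has rank at most $2m$. So it suffices to show that $B$ has infinite rank on $W$.

Let $P_t$ be the flow of $f(\cdot,u(t))$ from time $0$, and let $b_i(t,\cdot)=P_t^*f_i$. The perturbed trajectory is $P_t(\zeta(t))$, where $\dot\zeta=\sum_iw_ib_i(t,\zeta)$ and $\zeta(T)=x$. Since $p_0\cdot b_i(t,x)=p(t)\cdot f_i(\omega(t))=0$, we obtain
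\[
p_0\cdot X(w)=p_0\cdot x+\iint_{t<s}\sum_{i,j}w_i(t)w_j(s)\;p_0\cdot Db_i(t,x)b_j(s,x)\,ds\,dt+O(\|w\|_\infty^3).
\]
By polarization, $B$ differs by a bilinear form of rank at most $d$ from
\[
B_0(w,w')=\iint_{t<s}\sum_{i,j}w_i(t)\,G_{ij}(t,s)\,w'_j(s)\,ds\,dt,
\]
where $G_{ij}(t,s)=p_0\cdot[b_j(s,\cdot),b_i(t,\cdot)](x)$. The kernel $G$ is continuous. For almost every $t$, the numbers $G_{ij}(t,t)$ and $\partial_sG_{ij}(t,t)$ equal, up to sign, the two expressions in \eqref{eq:deg}.

By nondegeneracy, there is a set $E\subset I$ of positive measure on which \eqref{eq:deg} fails and $u$ stays a fixed distance away from $\partial U$. All bounded functions supported in $E$ belong to $W$. For almost every density point $t$ of $E$, there are $i,j$ and density points $s>t$, arbitrarily close to $t$, with $G_{ij}(t,s)\neq0$. Multiply $e_i$ and $e_j$ by the indicator functions of small neighborhoods of $t$ and $s$ in $E$. This gives $w,w'\in W$ with $B_0(w,w')\neq0$.

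Carry out this construction in $N$ disjoint intervals, ordered from left to right. The matrix $B_0(w_k,w'_l)$ is triangular with nonzero diagonal. As $N$ is arbitrary, $B_0$ and $B$ have infinite rank.
\end{proof}

The next proposition takes the place of Lipschitz continuity of the cost.

\begin{proposition}\label{prop:cone}
\textbf{(Cone of linear growth)}
Let $\sigma$ be nondegenerate. There is a nonempty open convex cone $K(\sigma)\subseteq\Rd\times\R$ with the following properties.
\begin{enumerate}
\item[(i)] Every nonzero vector that is nonnegative on $K(\sigma)$ is a multiplier of $\sigma$.
\item[(ii)] For each nonzero $\xi\in K(\sigma)$ there is $\delta>0$ such that, whenever $0<s<\delta$ and $|(a,b)-\xi|<\delta$,
\[
c\leq J(\sigma)+sb\quad\text{on a neighborhood of }(x+sa,y).
\]
\item[(iii)] If $U=\R^n$, then for the same $s,a$ and all $\tau\in\R$, we have $(e^{\tau f_1}(x+sa),y)\in R^\circ$.
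\end{enumerate}
\end{proposition}

\begin{proof}
We choose $w_1,w_2,\ldots\in W$ inductively. Suppose that $DX(\mathcal T)$ and the vectors $D^2X(w_i,w_i)$ chosen so far do not span $\Rd$. Take $p_0\neq0$ annihilating them. By Lemma \ref{lem:rank}, there is $w\in W$ with
\[
D\E\,w=0,\qquad D^2\E(w_i,w)=0\ \text{ for all earlier }i,\qquad p_0\cdot D^2X(w,w)\neq0 .
\]
Add $w$ to the list. The process ends after at most $d$ steps.

Let $K'$ be the convex cone generated by $D\E(\mathcal T)$, the vector $e=(0,1)$ and the vectors $\frac12D^2\E(w_i,w_i)$. It spans $\R^{d+1}$, so its interior $K(\sigma)$ is nonempty and dense in $K'$. Property (i) follows from \eqref{eq:first}.

Write a nonzero $\xi\in K(\sigma)$ as the sum of a basis $\xi_0,\dots,\xi_d$ of $\R^{d+1}$ contained in $K'$. Thus
\[
\xi_j=D\E\,w_j'+\kappa_je+\tfrac12\sum_i\tau_{ji}D^2\E(w_i,w_i),\qquad w'_j\in\mathcal T,\quad\kappa_j,\tau_{ji}\geq0 .
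\]
For $\theta\in[0,\infty)^{d+1}$, set
\begin{align*}
w(\theta)&=\sum_j\theta_jw_j'+\sum_i\Big(\sum_j\theta_j\tau_{ji}\Big)^{1/2}w_i,\\
\Psi(\theta)&=\E(w(\theta))-\E(0)+\sum_j\theta_j\kappa_je .
\end{align*}
For small $\theta$, convexity gives $u+w(\theta)\in\mathcal U$. The map $\Psi$ is continuous. By Taylor's formula and the choice of the $w_i$, we have $\Psi(\theta)=A\theta+o(|\theta|)$, where $A=[\xi_0\ \cdots\ \xi_d]$.

Let $D$ be the closed ball of radius $1/2$ around $\mathbf 1=(1,\dots,1)$. Choose $\delta$ so that, for $0<s<\delta$, $|\xi'-\xi|<\delta$ and $\theta\in D$, the control $u+w(s\theta)$ is admissible and
\[
|s^{-1}A^{-1}\Psi(s\theta)-\theta|\leq\tfrac18,\qquad|A^{-1}\xi'-\mathbf 1|\leq\tfrac18 .
\]
Fix such $s$ and $\xi'=(a,b)$. If $\tilde\Psi$ is continuous and uniformly close enough to $\Psi$ on $sD$, the map
\[
\theta\mapsto\theta-s^{-1}A^{-1}\tilde\Psi(s\theta)+A^{-1}\xi'
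\]
sends $D$ into itself. By Brouwer's theorem, $\tilde\Psi$ takes the value $s\xi'$ on $sD$.

For (ii), let $(x',y')$ be close to $(x+sa,y)$. Define $\tilde\Psi$ by computing $\E(w(\theta))$ with terminal point $y'$ and subtracting $(x'-x-sa,0)$. A solution of $\tilde\Psi=s\xi'$ gives a pair from $x'$ to $y'$ of cost at most $J(\sigma)+sb$.

For (iii), let $X^\varepsilon(\theta)$ be the initial point of the trajectory that ends at $y'$ and has control $u+w(\theta)-(\tau/\varepsilon)1_{[0,\varepsilon]}e_1$. As $\varepsilon\to0$ and $y'\to y$, we have $e^{-\tau f_1}X^\varepsilon(\theta)\to X(w(\theta))$ uniformly on $sD$. Use $e^{-\tau f_1}X^\varepsilon$ in place of the initial point in the preceding definition of $\tilde\Psi$. This gives a pair from $e^{\tau f_1}x'$ to $y'$ for every $(x',y')$ near $(x+sa,y)$.
\end{proof}

\subsection{Uniqueness for the Kantorovich and Benamou-Brenier Problems}

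We first show that a finite potential forces optimal trajectories to be normal and unique. The potential does not have to be continuous, or even measurable.

\begin{proposition}\label{prop:pot}
Let $C\subseteq\Rd$ and $\varphi:C\to\R$. Let $\mathcal G$ be a set of nondegenerate pairs starting in $C$ such that
\begin{equation}\label{eq:pot}
\varphi(x')-\varphi(x_\sigma)\leq c(x',y_\sigma)-J(\sigma)\qquad\text{for all }x'\in C,\ \sigma\in\mathcal G .
\end{equation}
Then, for $x$ outside a null set, at most one element of $\mathcal G$ starts at $x$, and this element is a normal extremal.
\end{proposition}

\begin{proof}
Fix $a\in\mathbb Q^d$, a positive integer $m$ with $|a|\geq2/m$, and a rational ball of diameter less than $m^{-2}$. Let $E$ be the set of $x\in C$ in this ball such that $|\varphi(x)|\leq m$ and
\[
\varphi(x+sa')\leq\varphi(x)+ms\quad\text{whenever }x+sa'\in C,\ 0<s<\tfrac1m,\ |a'-a|<\tfrac1m .
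\]
By \eqref{eq:pot} and Proposition \ref{prop:cone}(ii), these countably many sets cover the initial points of $\mathcal G$.

Let $\mathcal C=\{sa'\,;\ s>0,\ |a'-a|<1/m\}$ and $h(x)=\varphi(x)-2m\,a\cdot x/|a|^2$. If $x,x'\in E$ and $x'-x=sa'\in\mathcal C$, then $s<1/m$ and $a\cdot a'\geq|a|^2/2$. Hence $h(x')\leq h(x)$. The function
\[
\tilde h(z)=\sup\Big(\{\inf_Eh\}\cup\{h(x)\,;\ x\in E,\ x-z\in\mathcal C\cup\{0\}\}\Big)
\]
is bounded, nonincreasing along $\mathcal C$, and equal to $h$ on $E$. By (F4), almost every $x\in E$ is a density point at which, for some $q\in\Rd$,
\[
\varphi(x')=\varphi(x)+q\cdot(x'-x)+o(|x'-x|),\qquad x'\in E .
\]

Let $\sigma\in\mathcal G$ be any pair starting at such a point, and let $(\hat a,\hat b)\in K(\sigma)$ be nonzero. Choose $x+s\hat a_s\in E$ with $\hat a_s\to\hat a$. Then \eqref{eq:pot} and Proposition \ref{prop:cone}(ii) give $q\cdot\hat a\leq\hat b$. By Proposition \ref{prop:cone}(i), $(-q,1)$ is a multiplier of $\sigma$. So $\sigma$ is the normal extremal with initial data $(x,-q)$.
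\end{proof}

When $c$ takes the value $+\infty$, a finite potential need not exist. We construct potentials on pieces. In the next three lemmas, $\Gamma\subseteq R$ is a $\sigma$-compact, $c$-cyclically monotone set and $X_\Gamma$ is its first projection. We denote by $\mathcal G_\Gamma$ the set of optimal pairs with endpoints in $\Gamma$, and we suppose that they are all nondegenerate.

For $x,x'\in X_\Gamma$, write $x\to x'$ if there is a $y$ with $(x,y)\in\Gamma$ and $(x',y)\in R^\circ$. Let $\prec$ be the transitive closure of this relation, and let
\[
X_*=\{x\in X_\Gamma\,;\ x\prec x\}.
\]
For an open rational ball $B$, let $A_B$ be the set of $x\in X_\Gamma$ such that $x=x''$ or $x\prec x''$ for some $(x'',y)\in\Gamma$ with $\bar B\times\{y\}\subset R^\circ$. These sets are $\sigma$-compact. For $x,x'\in X_\Gamma$,
\begin{equation}\label{eq:AB}
\begin{aligned}
&x\prec x'\iff x\in A_B\text{ for some }B\ni x',\\
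&x\prec x'\text{ and }x'\in A_B\implies x\in A_B .
\end{aligned}
\end{equation}
In particular, $X_*=\bigcup_B(A_B\cap B)$ is a Borel set.

\begin{lemma}\label{lem:class}
For almost every $x\in X_*$, exactly one element of $\mathcal G_\Gamma$ starts at $x$, and it is a normal extremal.
\end{lemma}

\begin{proof}
Let $C=A_B\cap B$. By \eqref{eq:AB}, any two points of $C$ are related by $\prec$ in both directions. Fix $x_0\in C$ and use Rockafellar's formula
\begin{equation}\label{eq:rock}
\varphi(x)=\inf\sum_{i=0}^k\big[c(x_{i+1},y_i)-c(x_i,y_i)\big],
\end{equation}
where the infimum is over $k\geq0$ and $(x_i,y_i)\in\Gamma$, with $x_{k+1}=x$. For $x\in C$ we have $\varphi(x)<\infty$, because $x_0\prec x$. Because $x\prec x_0$, every chain in \eqref{eq:rock} can be closed by one fixed chain of finite cost. Cyclical monotonicity then gives $\varphi(x)>-\infty$. Adding one link to a chain proves \eqref{eq:pot} for the elements of $\mathcal G_\Gamma$ that start in $C$. Now apply Proposition \ref{prop:pot}.
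\end{proof}

\begin{lemma}\label{lem:full}
\begin{enumerate}
\item[(i)] If some $\gamma\in\Pi$ is concentrated on $\Gamma$ and some $\bar\gamma\in\Pi$ is concentrated on $R^\circ$, then $\mu_0(X_*)=1$.
\item[(ii)] If $U=\R^n$ and Assumption \ref{a:br} holds, then $X_\Gamma\setminus X_*$ is null.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Glue $\gamma$ and $\bar\gamma$ along their second marginal. This gives random points $x,x'$, both of law $\mu_0$, with $x\prec x'$ almost surely. By \eqref{eq:AB}, $1_{A_B}(x')\leq1_{A_B}(x)$. Both sides have the same expectation, so almost surely they are equal for all $B$. Choose $B\ni x'$ with $x\in A_B$. Then $x'\in A_B\cap B\subseteq X_*$.

(ii) Let $N=X_\Gamma\setminus X_*$. It suffices to work in a flow box with coordinates $(\theta,z)$, $z\in\R^{d-1}$, in which $f_1=\partial_\theta$. For each $x=(\theta,z)\in N$, choose $\sigma\in\mathcal G_\Gamma$ starting at $x$. Let $\mathcal C(x)\subseteq\R^{d-1}$ be the image of $K(\sigma)$ under $(a,b)\mapsto dz_x(a)$. It is an open convex cone. By Proposition \ref{prop:cone}(iii), for each $a\in\mathcal C(x)$ there is an integer $m$ such that
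\begin{equation}\label{eq:line}
x\prec x'\quad\text{for all }x'=(\theta',z+sa')\in X_\Gamma\text{ with }0<s<\tfrac1m,\ |a'-a|<\tfrac1m .
\end{equation}
Note that $\theta'$ is arbitrary here.

Let $Z_1$ be the set of $z$ for which there are points $(\theta_i,z)\in N$ and vectors $a_i\in\mathcal C(\theta_i,z)$ with $a_1+\dots+a_k=0$. We may take the $a_i$ rational. So $Z_1$ is a countable union of pieces on each of which $k$, the $a_i$ and $m$ are fixed.

Suppose a piece has a density point $z_1$. For small $s$, it contains points $z_{i+1}=z_1+s(a_1+\dots+a_i)+o(s)$, with $z_{k+1}=z_1$. Let $x_i\in N$ be the point over $z_i$ associated with $a_i$. Then \eqref{eq:line} gives $x_1\prec x_2\prec\dots\prec x_1$, which contradicts $x_1\in N$. Hence $Z_1$ is null.

Now let $z\notin Z_1$, and suppose that $N$ meets the line over $z$. The finite sums of vectors from the cones $\mathcal C(\theta,z)$ form an open convex cone that does not contain $0$. So some $\ell\neq0$ is nonnegative on all these cones. At each $x=(\theta,z)\in N$, Proposition \ref{prop:cone}(i) shows that $(\ell\circ dz_x,0)$ is a multiplier. As $U=\R^n$, it defines a singular covector $p$. Every singular covector annihilates $g$; for $n=1$, this follows by differentiating $p\cdot f_1=0$.

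Therefore $\theta$ is a zero of the function $\theta\mapsto\ell(dz(g(\theta,z)))$, whose derivatives are $\ell(dz(\ad_{f_1}^kg))$. This zero is isolated wherever the spanning condition of Assumption \ref{a:br} holds. Thus, after a null set is removed, $N$ meets almost every line in a countable set. Fubini's theorem completes the proof.
\end{proof}

Under Assumption \ref{a:tri} we use no potential at all. Multipliers with $\lambda=0$ may then be needed for a positive amount of mass.

\begin{lemma}\label{lem:tri}
Under Assumption \ref{a:tri}, no pair is singular, and exactly one element of $\mathcal G_\Gamma$ starts at almost every $x\in X_\Gamma$.
\end{lemma}

\begin{proof}
Let $p\neq0$ solve \eqref{eq:adj} with $\lambda=0$, and set $h_j=(p\cdot g_{j,l}(\omega))_{l=1}^n$. Locally in time,
\begin{equation}\label{eq:chain}
\dot h_j=h_{j+1}+\sum_{j'\leq j}M_{jj'}(\omega,u)h_{j'},\qquad j\leq r-2,
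\end{equation}
with smooth matrices $M_{jj'}$. If $h_0\equiv0$, then $h_j\equiv0$ for all $j<r$, which is impossible. So no pair is singular.

{\it Step 1: for almost every $x$, any two elements of $\mathcal G_\Gamma$ starting at $x$ have a common multiplier.}
Suppose $\sigma,\sigma'$ start at $x$ and have none. By separation and Proposition \ref{prop:cone}(i), the open cones $K(\sigma)$ and $-K(\sigma')$ intersect. Choose a rational $\xi=(a,b)$ in the intersection, with $a\neq0$. Choose $m$ so that Proposition \ref{prop:cone}(ii) holds with $\delta=2/m$ for both $(\sigma,\xi)$ and $(\sigma',-\xi)$.

Let $E$ be the set of points $x$ that admit given $\xi$ and $m$. If $E$ has a density point $x$, it contains a point $\tilde x=x+sa'$ with $0<s<1/m$ and $|a'-a|<1/m$. Let $\tilde\sigma,\tilde\sigma'$ be the two pairs at $\tilde x$. Then
\[
c(\tilde x,y_\sigma)\leq J(\sigma)+s\big(b-\tfrac1m\big),\qquad c(x,y_{\tilde\sigma'})\leq J(\tilde\sigma')+s\big(-b-\tfrac1m\big).
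\]
Adding these inequalities contradicts the monotonicity of $\Gamma$. So each $E$ is null.

{\it Step 2: the initial point and a multiplier determine the pair.}
This is known for $\lambda>0$. Let $\lambda=0$, and consider two triples $(\omega,p,u)$ and $(\tilde\omega,\tilde p,\tilde u)$ whose states and covectors agree at some time before $T$. We call that time $0$. It suffices to prove that they agree for a short time afterwards.

Let $k<r$ be the least index with $h_k(0)\neq0$, and let $H_j(t)=\sup_{[0,t]}|h_j|$. For $j<k$, equation \eqref{eq:chain} gives $H_j\leq tH_{j+1}+Ct\sum_{j'\leq j}H_{j'}$. By induction on $j$, we get $H_j\leq2tH_{j+1}$ for small $t$. Hence $H_j=O(t^{k-j})$, and integrating \eqref{eq:chain} yields
\[
h_0(t)=h_k(0)\,t^k/k!+O(t^{k+1}).
\]
The same formula holds for $\tilde h_0$.

Let $\epsilon(t)=\operatorname{ess\,sup}_{[0,t]}|u-\tilde u|$ and $\Delta_j(t)=\sup_{[0,t]}|h_j-\tilde h_j|$. By Gronwall's inequality, the states and covectors differ by at most $Ct\epsilon$ on $[0,t]$. So $\Delta_k\leq Ct\epsilon$, and for $j<k$,
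\[
\Delta_j\leq t\Delta_{j+1}+Ct\sum_{j'\leq j}\Delta_{j'}+Ct^{k-j+1}\epsilon .
\]
The same induction gives $\Delta_j\leq2t\Delta_{j+1}+Ct^{k-j+1}\epsilon$, and therefore $\Delta_0\leq Ct^{k+1}\epsilon$.

The map $u^0$ is homogeneous of degree zero and Lipschitz near $h_k(0)/k!$. Hence, for almost every small $t$,
\[
|u(t)-\tilde u(t)|=|u^0(t^{-k}h_0)-u^0(t^{-k}\tilde h_0)|\leq Ct\epsilon(t).
\]
So $\epsilon(t)\leq Ct\epsilon(t)$, and $\epsilon$ vanishes for small $t$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\textbf{(Unique optimal map and well-posed closed loop)}
Given Assumption \ref{a:stand}, let $\mu_0$ be absolutely continuous and let $C_{\rm kan}(\mu_0,\mu_T)<\infty$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Assumption \ref{a:nd} holds, and some coupling of $\mu_0$ and $\mu_T$ is concentrated on $R^\circ$.
\item[(b)] Assumptions \ref{a:nd} and \ref{a:br} hold, and $U=\R^n$.
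\item[(c)] Assumption \ref{a:tri} holds.
\end{enumerate}
Then there is a Borel map $S:\Rd\to\Omega$, with $S_0^\omega(x)=x$, that has the following properties.
\begin{enumerate}
\item The measure $S_\#\mu_0$ is the only optimal dynamic plan. The coupling $({\rm id},S_T^\omega)_\#\mu_0$ is the only solution of \eqref{eq:kant}.
\item Problem \eqref{eq:bb} has exactly one solution $(\mu,v)$, up to changes of $v$ on $d\mu_t\,dt$-null sets. It satisfies $\mu_t=(S_t^\omega)_\#\mu_0$ for all $t$, and $v(t,S_t^\omega(x))=S^u_t(x)$ almost everywhere.
\item For every $\rho\in L^\infty(\mu_0)$, the curve $\nu_t=(S_t^\omega)_\#(\rho\mu_0)$ is the only signed solution of \eqref{eq:ce} with feedback $v$ such that $\nu_0=\rho\mu_0$ and $|\nu_t|\leq C\mu_t$ for some constant $C$.
\end{enumerate}
In cases (a) and (b), $S(x)$ is a normal extremal for $\mu_0$-almost every $x$.
\end{theorem}

\begin{proof}
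Let $\eta$ be an optimal dynamic plan. By \eqref{eq:equiv}, its endpoint law $\gamma$ is optimal and $\eta$-almost every pair is optimal. By (F3) and inner regularity, $\gamma$ is concentrated on a $\sigma$-compact, $c$-cyclically monotone set $\Gamma\subseteq R$. In cases (a) and (b) we arrange that $X_\Gamma\cap Z_0=\emptyset$. In all cases the elements of $\mathcal G_\Gamma$ are then nondegenerate.

Only one element of $\mathcal G_\Gamma$ starts at $\mu_0$-almost every point. In cases (a) and (b) this follows from Lemmas \ref{lem:class} and \ref{lem:full}, which also show that the element is normal. In case (c) it follows from Lemma \ref{lem:tri}. Disintegrating over the initial point, we get $\eta=S_\#\mu_0$ for a Borel map $S$.

The average of two optimal dynamic plans is optimal, so it is also induced by a map. The two plans must therefore coincide. Every solution of \eqref{eq:kant} or \eqref{eq:bb} lifts to an optimal dynamic plan. This proves the first two statements.

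The curve in the third statement is a solution with the required bound. Conversely, let $\nu$ be any such solution. Then $\nu^\pm=\frac12(\mu\pm\nu/C)$ are nonnegative solutions whose sum is $\mu$. Lift them by (F2) to measures $\eta^\pm$ on $\Omega$. The sum $\eta^++\eta^-$ is a dynamic plan of cost $C_{BB}$, so it equals $S_\#\mu_0$. Hence $\eta^\pm$ are concentrated on the pairs with $\sigma=S(x_\sigma)$, and $\eta^\pm=S_\#\nu_0^\pm$. Subtracting gives $\nu_t=(S^\omega_t)_\#\nu_0$.
\end{proof}

The strict feasibility in (a) holds if some dynamic plan uses only nonsingular pairs with controls in the interior of $U$. For such a pair $DX(W)=\Rd$, so its endpoints lie in $R^\circ$. For instance, (a) applies to a controllable linear system with box constraints whenever the transport has finite cost and is feasible with a box contained in the interior of the given one.

Case (c) gives a controllability result that includes the boundary of the reachable set.

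\begin{corollary}
\textbf{(Controllability with bounded inputs)}
Given Assumption \ref{a:tri}, let $\mu_0$ be absolutely continuous. Some feedback with values in $U$ steers $\mu_0$ to $\mu_T$ in time $T$ and has property 3 of Theorem \ref{thm:main} if and only if some coupling of $\mu_0$ and $\mu_T$ is concentrated on $R$.
\end{corollary}

\begin{proof}
Necessity follows from (F2). For sufficiency, take $L=|u|^2$. Then $c$ is bounded on $R$, and Theorem \ref{thm:main}(c) applies.
\end{proof}

\begin{corollary}
\textbf{(Vehicle with unit speed)}
Let $f_0=(\cos x_3,\sin x_3,0)$, $f_1=(0,0,1)$ and $L=u^2$. Let $\mu_0$ be absolutely continuous and $C_{\rm kan}<\infty$. The conclusions of Theorem \ref{thm:main} hold if $U=\R$. They also hold if $U=[-1,1]$ and some coupling is concentrated on $R^\circ$.
\end{corollary}

\begin{proof}
The fields $f_1$, $[f_0,f_1]$ and $[f_1,[f_0,f_1]]$ form a basis at every point, so Assumption \ref{a:br} holds. A singular covector has $p_3=0$, has constant $(p_1,p_2)\neq0$, and satisfies $p_1\sin x_3=p_2\cos x_3$. So the singular pairs are the straight lines, with $u=0$. This control is interior to $U$, and the basis property shows that \eqref{eq:deg} fails. Hence Assumption \ref{a:nd} holds.
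\end{proof}

In this corollary a singular minimizer starts at every point, and $c$ is infinite arbitrarily close to its endpoints. The next example shows why a hypothesis on feasibility or on the structure of the problem is needed.

\begin{example}\label{ex:sharp}
Consider $\dot\theta=u$, $\dot z=\cos\theta$, with $U=[-1,1]$, $L=u^2$ and $T=2$. As above, no pair is degenerate. Set
\[
a(\theta,z)=z+\sin\theta-\theta+1,\qquad b(\theta,z)=z-\sin\theta+\theta-1 .
\]
Among trajectories with given $\theta(0),\theta(2)\in(0,1)$, the gain in $z$ is maximized only by $\theta(t)=\max\{\theta(0)-t,\,0,\,\theta(2)-2+t\}$. Consequently $b(y_\sigma)\leq a(x_\sigma)$, with equality only for this trajectory.

Let $\mu_0$ and $\mu_T$ be uniform on $\{0<\theta<1,\ 0<a<1\}$ and $\{0<\theta<1,\ 0<b<1\}$. A coupling has finite cost exactly when $a(x)=b(y)$ almost surely. In that case $c=\theta(0)+\theta(2)$, so all these couplings are optimal. Uniqueness fails, and at time $1$ all the mass lies on the line $\theta=0$.

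Thus strict feasibility cannot be removed from (a), the condition $U=\R^n$ cannot be removed from (b), and the triangular structure cannot be removed from (c). Now replace the second equation by $\dot z=\cos\theta+u_2$, take $U=[-1,1]^2$ and $L=|u|^2$, and translate $\mu_T$ by $2$ in $z$. The same argument applies to this fully actuated system. So (c) also fails for box constraints.
\end{example}

\subsection{Convexification and Uniqueness of the Continuity Equation Solution}

In this subsection $U=\R^n$. Let $c_{t_1,t_2}$ and $J_{t_1,t_2}$ denote the costs on $[t_1,t_2]$. Consider a nonsingular optimal pair on this interval. By the Lagrange multiplier rule, it is a normal extremal with some costate $p$.

Choose $w_1,\dots,w_d\in L^\infty$ so that $\theta\mapsto X(\sum\theta_iw_i)$ is a local diffeomorphism at $0$. Composing $\mathcal J$ with the inverse gives a $C^2$ function that touches $c_{t_1,t_2}(\cdot,\omega(t_2))$ from above at $\omega(t_1)$. By \eqref{eq:first}, its gradient there is $-p(t_1)$. Likewise, a $C^2$ function with gradient $p(t_2)$ touches $c_{t_1,t_2}(\omega(t_1),\cdot)$ from above at $\omega(t_2)$.

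With Theorem \ref{thm:main} available, absolute continuity follows from a shortening argument of Mather's type; compare \cite{FR}.

\begin{theorem}\label{thm:ac}
\textbf{(Absolutely continuous interpolation)}
In case (a) or (b) of Theorem \ref{thm:main}, suppose also that Assumption \ref{a:reg} holds. Then $\mu_t$ is absolutely continuous for every $t<T$. Consequently, the density $\rho$ of $\mu$ and the momentum $m=\rho v$ minimize the convex functional $\iint\rho\,L(t,x,m/\rho)\,dx\,dt$, subject to $\partial_t\rho+\nabla\cdot(f_0\rho+Fm)=0$ and the endpoint conditions. The minimum is $C_{BB}$.
\end{theorem}

\begin{proof}
Fix $t\in(0,T)$. For $\mu_0$-almost every $x$, the pair $S(x)$ has endpoints $(x,y)\in\Gamma$, is normal, and is nonsingular on both $[0,t]$ and $[t,T]$. Let $z$ and $p$ be its state and costate at time $t$. There is an integer $k$ such that, for $|\zeta-z|\leq2/k$,
\begin{align*}
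c_{0,t}(x,\zeta)&\leq J_{0,t}+p\cdot(\zeta-z)+k|\zeta-z|^2,\\
c_{t,T}(\zeta,y)&\leq J_{t,T}-p\cdot(\zeta-z)+k|\zeta-z|^2 .
\end{align*}
Take two such pairs with the same $k$, and suppose $|z-z'|<r\leq1/k$. Given a unit vector $e$, send $x$ to $y'$ through $z+re$, and send $x'$ to $y$ through $z-re$. Monotonicity of $\Gamma$ gives
\[
0\leq2r\,(p-p')\cdot e+6kr^2 .
\]
Hence $|p-p'|\leq3k|z-z'|$.

The point $x$ is obtained from $(z,p)$ by the backward flow of the normal extremal equations. So, for each $k$, it is a locally Lipschitz function of $z$. Therefore the preimage of a null set under $S^\omega_t$ is $\mu_0$-null. For the last statement, note that every competitor $(\rho,m)$ of finite cost defines a competitor in \eqref{eq:bb} with the same cost.
\end{proof}

The next theorem removes the density bound from the uniqueness statement. Like \cite{El}, we show by means of a value function that closed-loop trajectories are optimal. Here the value function may be discontinuous, and we prove that it is Lipschitz only near the trajectories that are used.

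\begin{theorem}\label{thm:uniq}
\textbf{(Uniqueness among all probability solutions)}
Under the hypotheses of Theorem \ref{thm:ac}, suppose that $\mu_0$ and $\mu_T$ have compact supports and that $c$ is bounded on the product of the supports. Then the optimal feedback has a Borel version $v$ such that, for $\mu_0$-almost every $x$, the problem $\dot\omega=f(\omega,v(t,\omega))$, $\omega(0)=x$, has exactly one absolutely continuous solution. For this $v$, the curve $\mu$ is the only probability solution of \eqref{eq:ce} that starts at $\mu_0$.
\end{theorem}

\begin{proof}
{\it Step 1: a value function.}
Take $\Gamma$ as in the proof of Theorem \ref{thm:main}, inside the product of the supports. Since $c$ is bounded there, \eqref{eq:rock} defines a bounded function $\varphi$ on all of $X_\Gamma$. Set $\psi(y)=\varphi(x)-c(x,y)$ if $(x,y)\in\Gamma$, and $\psi(y)=\infty$ if there is no such $x$. By \eqref{eq:pot}, $\psi$ is well defined, and $\varphi(x')\leq c(x',y)+\psi(y)$ for all $x'\in X_\Gamma$ and all $y$. Let $\psi_*$ be the lower semicontinuous envelope of $\psi$, and put
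\[
V(t,z)=\inf\{J_{t,T}(\omega,u)+\psi_*(\omega(T))\,;\ \omega(t)=z\}.
\]
By (F1), the infimum is attained when it is finite. We call the minimizers {\it $V$-optimal}.

Clearly $V(0,\cdot)\leq\varphi$ on $X_\Gamma$. Suppose that $V(0,x)<q<\varphi(x)$ with $q$ rational, and let $\sigma$ be $V$-optimal from $x$. It is optimal, hence nondegenerate. For $x'=x+sa\in X_\Gamma$ as in Proposition \ref{prop:cone}(ii), with $s$ small,
\[
\varphi(x')\leq J(\sigma)+sb+\psi_*(y_\sigma)=V(0,x)+sb<q .
\]
So $x$ is not a density point of $\{\varphi>q\}$. It follows that $V(0,\cdot)=\varphi$ almost everywhere on $X_\Gamma$, and that $S(x)$ is $V$-optimal for $\mu_0$-almost every $x$. Apply Proposition \ref{prop:pot} to $V(0,\cdot)$ on $X_\Gamma$ and to the $V$-optimal pairs. It shows that $S(x)$ is the only $V$-optimal pair from $\mu_0$-almost every $x$.

{\it Step 2: the set where $V$ is Lipschitz.}
Let $\mathcal O$ be the set of $(t,z)\in[0,T)\times\Rd$ at which $V$ is finite and all $V$-optimal pairs are nonsingular. It contains $(0,x)$ for $\mu_0$-almost every $x$. A $V$-optimal trajectory that starts in $\mathcal O$ stays there before time $T$. Indeed, joining it to any $V$-optimal continuation gives a $V$-optimal pair. That pair is nonsingular and normal, so by Assumption \ref{a:reg} it is nonsingular on every subinterval.

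Let $(t_k,z_k)\to(t,z)\in\mathcal O$, and extend controls by zero to $I$. Using the variations $w_1,\dots,w_d$, we can correct a $V$-optimal pair from $(t,z)$ so that it starts at $(t_k,z_k)$ and keeps its endpoint. Hence $\limsup V(t_k,z_k)\leq V(t,z)$.

Let $\sigma_k$ be any $V$-optimal pairs from $(t_k,z_k)$. By (F1), a subsequence converges to a $V$-optimal pair from $(t,z)$, which is nonsingular. Choose $w_1,\dots,w_d$ for this limit. Weak convergence of the controls gives locally uniform convergence of the flows and of their derivatives. So the maps $\theta\mapsto X(\sum\theta_iw_i)$ associated with $\sigma_k$ converge in $C^1$ near $0$. The corresponding costs are uniformly Lipschitz in $\theta$. Thus, for large $k$ in the subsequence, $\sigma_k$ is nonsingular, its initial costate is bounded by a constant $C$, and
\[
V(t_k,z')\leq V(t_k,z_k)+C|z'-z_k|\qquad\text{for }|z'-z_k|\leq1/C .
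\]

The sequences were arbitrary. So $\mathcal O$ is relatively open, $V$ is locally Lipschitz in $z$ on $\mathcal O$, and the initial costates of $V$-optimal pairs are locally bounded. By \eqref{eq:adj} and Gronwall's inequality, the whole costates are locally bounded, and then so are the controls. The identity $V(t,z)=J_{t,t'}+V(t',\omega(t'))$ along $V$-optimal pairs now shows that $V$ is locally Lipschitz in $(t,z)$ on $\mathcal O$.

{\it Step 3: the feedback.}
By Step 2, the set of initial costates of $V$-optimal pairs from $(t,z)$ is a locally bounded multifunction on $\mathcal O$ with closed graph. Let $p(t,z)$ be a Borel selection. Set $v(t,z)=u^*(t,z,p(t,z))$ on $\mathcal O$, and $v=0$ elsewhere.

Fix $x$ such that $(0,x)\in\mathcal O$ and $S(x)$ is the only $V$-optimal pair from $x$. Its continuations are unique, so $v(t,S_t^\omega(x))=S^u_t(x)$ for almost every $t$. Hence $v$ is a version of the optimal feedback.

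Let $\hat\omega$ be any closed-loop solution from $x$, and let $t_*\leq T$ be the first time at which $(t,\hat\omega(t))\notin\mathcal O$. At almost every $t<t_*$, the curve $\hat\omega$ is tangent to a $V$-optimal trajectory starting at $(t,\hat\omega(t))$. Since $V$ is locally Lipschitz,
\[
\frac{d}{dt}V(t,\hat\omega(t))=-L\big(t,\hat\omega(t),v(t,\hat\omega(t))\big).
\]
So, for $t<t_*$, the restriction of $\hat\omega$ to $[0,t]$ followed by a $V$-optimal continuation is $V$-optimal from $x$. Therefore $\hat\omega=S^\omega(x)$ on $[0,t_*]$. As $S^\omega(x)$ stays in $\mathcal O$ before time $T$, we have $t_*=T$. The last assertion of the theorem follows from (F2).
\end{proof}

\subsection{Generic Systems}

Give the set of tuples $(f_0,\dots,f_n)$ with sublinear growth the Whitney $C^\infty$ topology. It is a Baire space. A property is {\it generic} if it holds on a countable intersection of open dense sets.

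\begin{theorem}\label{thm:gen}
\textbf{(Genericity)}
Fix $d\geq2$ and $n\geq1$. Fix a set $U$ as in Assumption \ref{a:stand} whose boundary lies in the zero set of a nonzero polynomial, for example a semialgebraic one.
\begin{enumerate}
\item A generic system satisfies Assumptions \ref{a:nd} and \ref{a:br}, for all $L$ and $T$.
\item If $U=\R^n$ and $L$ is fixed and independent of $t$, a generic system also satisfies Assumption \ref{a:reg}.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to count algebraic relations among the derivatives of the vector fields at a point. A generic system has boundedly many, while a degenerate trajectory would produce infinitely many.

Let $m=3d+n$, and write points of $\R^m$ as $\pi=(x,p,q,w)$. Let $\mathcal R$ be a countable ring of smooth functions on $\R^m$ that is closed under partial derivatives. We take it to contain the coordinates and the coefficients of the polynomial in the statement. For part 2, we also include $L(x,w)$.

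Introduce a {\it jet variable} for each derivative $\partial^\alpha$ of each component of each $f_a$, $0\leq a\leq n$. List these variables by nondecreasing order $|\alpha|$, and let $d_N$ be the number of those of order $N$. A system assigns to each variable a value at $x$.

For a given $\pi$, let $\F_{-1}\subset\R$ be the field generated by the values at $\pi$ of the functions in $\mathcal R$. Let $\F_N$ be obtained by adjoining the values of the variables of order at most $N$. Call a variable {\it dependent} if its value is algebraic over the field generated by $\F_{-1}$ and the values of the earlier variables. The number of dependent variables of order $N$ is
\[
r_N=d_N-\operatorname{trdeg}(\F_N/\F_{N-1}).
\]
For each dependent variable, clear the denominators in its minimal polynomial. This gives a {\it relation}: a polynomial with coefficients in $\mathcal R$, in that variable and the earlier ones, that vanishes at the given point and has a nonzero partial derivative there in that variable.

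{\it Step 1: for a generic system, $\sum_Nr_N\leq m$ at every $\pi$.}
Let $\mathbb J^N$ be the space of values of the variables of order at most $N$, and let $j^Nf(x)\in\mathbb J^N$ be the jet of the system. If there are $m+1$ dependent variables, their relations have independent differentials. So $(\pi,j^Nf(x))$ lies in one of countably many submanifolds $\mathcal Z\subset\R^m\times\mathbb J^N$ of dimension $\dim\mathbb J^N-1$. These submanifolds do not depend on the system.

Cover each $\mathcal Z$ by countably many compact sets $\mathcal K\subset\mathcal Z$. The systems with $(\pi,j^Nf(x))\notin\mathcal K$ for all $\pi$ form an open set. To see that it is dense, fix $f$. Associate with $(\pi,j)\in\mathcal Z$ the tuple $Q$ of polynomial vector fields of degree at most $N$ such that $j^N(f+Q)(x)=j$. This is a smooth map into a space of larger dimension, so its image is null. Let $\chi$ be a compactly supported cutoff equal to $1$ near the $x$-projection of $\mathcal K$. Then $f+\chi Q$ avoids $\mathcal K$ for arbitrarily small $Q$.

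From now on the system has this generic property.

{\it Step 2: relations propagate along curves.}
Let $\pi(t)$ be absolutely continuous and let $u(t)\in\R^n$ be measurable. Suppose that, for some $N_0\geq0$ and almost every $t$, the coordinates of $\dot\pi(t)$ lie in $\F_{N_0}(u(t))$. Set
\[
k_N=\operatorname{trdeg}(\F_N(u)/\F_N)\leq n,\qquad r'_N=d_N-\operatorname{trdeg}(\F_N(u)/\F_{N-1}(u)).
\]
Additivity of transcendence degrees gives $r_N'-k_{N-1}=r_N-k_N$. We claim that, at almost every $t$ with $\dot x(t)\neq0$,
\begin{equation}\label{eq:count}
r_N\leq k_N\quad\text{and}\quad r'_N\leq k_{N-1}\qquad\text{for all }N\geq N_0 .
\end{equation}

An absolutely continuous function has zero derivative at almost all of its zeros, and there are only countably many polynomials with coefficients in $\mathcal R$. So, at almost every $t$, we may differentiate all relations that hold at $t$.

Let $N\geq N_0$ and differentiate the $r_N$ relations of order $N$. We obtain affine equations over $\F_N(u)$ for the variables of order $N+1$. They are independent. Indeed, the gradients of the relations in the variables of order $N$ are independent, and contraction with $\dot x\neq0$ maps symmetric tensors of order $N+1$ onto those of order $N$.

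Hence $r'_{N+1}\geq r_N$, that is, $r_{N+1}-k_{N+1}\geq r_N-k_N$. By Step 1, $r_N=0$ for large $N$. This proves \eqref{eq:count}.

{\it Step 3: conditions at almost every point.}
Apply Step 2 with $u=0$, $N_0=0$ and $\pi=(x_0+te_1,0,0,0)$. At almost every point of the line, no variable is dependent. By Fubini's theorem, there is a null set $Z_0$ outside which no nonzero integer polynomial in the jet variables vanishes.

In particular, outside $Z_0$ the vectors $f_0,\dots,f_n$ are independent if $n<d$, and $f_1,\dots,f_n$ span $\Rd$ if $n\geq d$. The determinant of $f_1,g,\ad_{f_1}g,\dots,\ad_{f_1}^{d-2}g$ is also a nonzero polynomial. To see this, take a system with $f_1=e_1$ and $g=\sum_{k=0}^{d-2}x_1^ke_{k+2}$ near the origin. So Assumption \ref{a:br} holds.

{\it Step 4: no pair starting outside $Z_0$ is degenerate.}
If $n\geq d$, such a pair is not singular. Let $n<d$, and suppose that $(\omega,u)$ is degenerate with singular covector $p$. We work on an initial interval on which $f_0,\dots,f_n$ are independent along $\omega$. There $\dot\omega\neq0$, and Step 2 applies to $\pi=(\omega,p,0,0)$ with $N_0=1$.

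The quantities $h_{ab}=p\cdot[f_a,f_b]$, $0\leq a<b\leq n$, are linear forms over $\F_0$ in the variables of order one. They are independent, since $p\neq0$ and the $f_a$ are independent. Set $h_{ba}=-h_{ab}$ and $h_{aa}=0$. Differentiating $p\cdot f_i=0$ gives
\begin{equation}\label{eq:h}
h_{0i}+\sum_{j=1}^nu_jh_{ji}=0,\qquad i=1,\dots,n .
\end{equation}
These equations are independent, so $n\leq r_1'\leq k_0$. Thus the coordinates of $u(t)$ are algebraically independent over $\F_0$, and $u(t)\notin\partial U$. Therefore \eqref{eq:deg} holds almost everywhere on the interval.

If $n\geq2$, then \eqref{eq:deg} and \eqref{eq:h} show that all $h_{ab}$ vanish. So $r_1\geq n(n+1)/2>n\geq k_1$, contrary to \eqref{eq:count}.

If $n=1$, then $h_{01}\equiv0$ and $p\cdot[f_1,[f_0,f_1]]=0$. Differentiating $h_{01}$ gives $p\cdot[f_0,[f_0,f_1]]=0$. The last two equations are affine over $\F_1$ in the variables of order two. Their linear parts are
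\[
p\cdot\big(D^2f_1(f_1,f_0)-D^2f_0(f_1,f_1)\big),\qquad p\cdot\big(D^2f_1(f_0,f_0)-D^2f_0(f_0,f_1)\big),
\]
which are independent. So $r_2\geq2>1\geq k_2$, again contrary to \eqref{eq:count}. This proves part 1.

{\it Step 5: normal extremals.}
Let $U=\R^n$ and $L=L(x,u)$. Let $(\omega,u)$ be a normal extremal with costate $q$, and suppose it has a singular covector $p$ on a subinterval $I'$. Differentiating $\nabla_uL(\omega,u)=F^Tq$ shows that Step 2 applies to $\pi=(\omega,p,q,u)$ with $N_0=1$. Now all $k_N$ are zero. So $r_1=0$ at almost every time in $I'$ at which $\dot\omega\neq0$.

On the other hand, differentiating $p\cdot f_1=0$ gives
\[
p\cdot Df_1(\dot\omega-u_1f_1)-p\cdot Df_0\,f_1-\sum_{a\geq2}u_a\,p\cdot Df_a\,f_1=0 .
\]
When $\dot\omega\neq0$, this is a nontrivial linear equation over $\F_0$ in the variables of order one. If $f_1\neq0$, the coefficient of $Df_0$ is nonzero. If $f_1=0$, the coefficient of $Df_1$ is nonzero. Hence $\omega$ equals a constant $z$ on $I'$.

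On $I'$ we then have $f(z,u)=0$ and $\nabla_uL(z,u)\in\operatorname{range}F(z)^T$. So $u$ equals the unique minimizer $\bar u$ of $L(z,\cdot)$ on $\{f(z,\cdot)=0\}$. Consequently $p$ and $q$ solve affine equations with constant coefficients on $I'$. They extend analytically to all times, and the identities $F(z)^Tp=0$ and $F(z)^Tq=\nabla_uL(z,\bar u)$ persist.

By uniqueness of normal extremals, the given extremal is the constant pair $(z,\bar u)$, and it is singular on its whole domain. By Step 3, $z\in Z_0$. This proves part 2.
\end{proof}

Combining Theorems \ref{thm:main}, \ref{thm:ac}, \ref{thm:uniq} and \ref{thm:gen} gives the following statement.

\begin{corollary}
\textbf{(Brenier's theorem for generic systems)}
Let $U$ be as in Theorem \ref{thm:gen}. For a generic system, the following holds for every absolutely continuous $\mu_0$ and every $\mu_T$ with $C_{\rm kan}(\mu_0,\mu_T)<\infty$.
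\begin{enumerate}
\item If $U=\R^n$, or if some coupling is concentrated on $R^\circ$, then the conclusions of Theorem \ref{thm:main} hold.
\item Suppose that $U=\R^n$ and that $L$ is a time-independent cost fixed in advance. Then the conclusions of Theorem \ref{thm:ac} hold. If moreover the supports are compact and $c$ is bounded on their product, so do those of Theorem \ref{thm:uniq}.
\end{enumerate}
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and P. Lee. Optimal transportation under nonholonomic constraints. {\it Trans. Amer. Math. Soc.}, 361:6019--6047, 2009.

\bibitem{AS} A. Agrachev and Y. Sachkov. {\it Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{AC} L. Ambrosio and G. Crippa. Continuity equations and ODE flows with non-smooth velocity. {\it Proc. Roy. Soc. Edinburgh Sect. A}, 144:1191--1244, 2014.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

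\bibitem{Ba} Z. Badreddine. Mass transportation on sub-Riemannian structures of rank two in dimension four. arXiv:1706.07308, 2017.

\bibitem{BGMS} M. Beiglb\"ock, M. Goldstern, G. Maresch and W. Schachermayer. Optimal and better transport plans. {\it J. Funct. Anal.}, 256:1907--1927, 2009.

\bibitem{BB} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem. {\it Numer. Math.}, 84:375--393, 2000.

\bibitem{BPP} J. Bertrand, A. Pratelli and M. Puel. Kantorovich potentials and continuity of total cost for relativistic cost functions. {\it J. Math. Pures Appl.}, 110:93--122, 2018.

\bibitem{BK} B. Bonnard and I. Kupka. Generic properties of singular trajectories. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 14:167--186, 1997.

\bibitem{Br} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. {\it Comm. Pure Appl. Math.}, 44:375--417, 1991.

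\bibitem{CC} Y. Chabrillac and J.-P. Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. {\it Math. Programming Stud.}, 30:1--16, 1987.

\bibitem{CDJ} T. Champion, L. De Pascale and P. Juutinen. The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps. {\it SIAM J. Math. Anal.}, 40:1--20, 2008.

\bibitem{CJT} Y. Chitour, F. Jean and E. Tr\'elat. Singular trajectories of control-affine systems. {\it SIAM J. Control Optim.}, 47:1078--1095, 2008.

\bibitem{CGP} G. Citti, M. Galeotti and A. Pinamonti. Benamou-Brenier and Kantorovich on sub-Riemannian manifolds with no abnormal geodesics. arXiv:2507.20959, 2025.

\bibitem{El} K. Elamvazhuthi. Benamou-Brenier formulation of optimal transport for nonlinear control systems on $\Rd$. arXiv:2407.16088, 2024.

\bibitem{FR} A. Figalli and L. Rifford. Mass transportation on sub-Riemannian manifolds. {\it Geom. Funct. Anal.}, 20:124--159, 2010.

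\bibitem{HPR} A. Hindawi, J.-B. Pomet and L. Rifford. Mass transportation with LQ cost functions. {\it Acta Appl. Math.}, 113:215--229, 2011.

\bibitem{JR} B. Jakubczyk and W. Respondek. On linearization of control systems. {\it Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, 28:517--522, 1980.

\bibitem{JS} C. Jimenez and F. Santambrogio. Optimal transportation for a quadratic cost with convex constraints and applications. {\it J. Math. Pures Appl.}, 98:103--113, 2012.

\bibitem{KS} M. Kell and S. Suhr. On the existence of dual solutions for Lorentzian cost functions. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 37:343--372, 2020.

\bibitem{Kr} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. {\it SIAM J. Control}, 12:43--52, 1974.

\bibitem{Ri} L. Rifford. Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry. arXiv:2302.02660, 2023.

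\bibitem{RS} L. Rizzi and A. J. A. Schiavoni Piazza. Linear quadratic optimal transport and interpolation inequalities. arXiv:2605.23608, 2026.

\end{thebibliography}
\end{document}
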